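\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Admissibility of Synthetic Control Estimators\\ under Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic Control (SC) estimators fit a convex combination of control units to whichever unit is treated. \citet{bisw} collected these weights in a directed network and used it to describe the bias under random assignment. Here we ask when the estimator can be improved for all potential outcomes at once. With one randomly chosen treated unit, we show that an estimator with convex weights is admissible among linear estimators if and only if its network satisfies Kolmogorov's criterion for reversibility. If the network has a single closed class, the same criterion decides admissibility among all estimators. The least-squares SC estimator is inadmissible for almost every data set in which no unit is fitted perfectly, some weight is zero, and at most one unit has a single donor. We derive the largest proportional reduction in mean squared error that any estimator can guarantee. For strongly connected irreversible networks we construct admissible estimators that approach it. Under equal assignment probabilities this reduction is at most $1-\pi^2/16$, a bound that is sharp over convex weights, and the Modified Unbiased SC estimator is inadmissible unless its weight matrix is symmetric.
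\end{abstract}

\section{INTRODUCTION}

The Synthetic Control (SC) method of \citet{ag} and \citet{adh} imputes the missing outcome of a treated unit by a weighted average of control outcomes. Its usual justification is a model for the outcomes. \citet{bisw}, henceforth BISW, instead hold the potential outcomes fixed and let the treated unit be random. They show that the SC estimator is then biased, and they propose the Modified Unbiased Synthetic Control (MUSC) estimator. Their framework raises a more basic question. Is there an estimator that is more precise than SC \emph{whatever the potential outcomes are}?

We show that in general there is. Table \ref{tab} gives an example with four equally likely units. The SC weights on the left are the unique best convex fit to the pre-treatment data, and they happen to be unbiased. The weights on the right have a mean squared error (MSE) between 92 and 94 percent of that of SC for every non-constant vector of control outcomes. For constant vectors both estimators are exact. The comparison requires no relation between the treated period and the past.

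\begin{table}[ht]\centering
\caption{The SC Estimator and an Estimator That Dominates It}\label{tab}
\begin{tabular}{cc rrrr c rrrr}\toprule
Treated & Pre-treatment & \multicolumn{4}{c}{SC weights} && \multicolumn{4}{c}{Dominating weights}\\
unit & outcomes & 1&2&3&4 && 1&2&3&4\\ \midrule
1 & $(1,3)$ & -- &1&0&0 && -- &$.86$&$-.12$&$.26$\\
2 & $(1,0)$ & $.55$& -- &$.45$&0 && $.59$& -- &$.19$&$.22$\\
3 & $(-1,-3)$ & 0&0& -- &1 && $-.12$&$.26$& -- &$.86$\\
4 & $(-1,0)$ & $.45$&0&$.55$& -- && $.19$&$.22$&$.59$& --\\ \bottomrule
\end{tabular}
\end{table}

The explanation lies in the network of weights. Convex weights form the transition matrix of a Markov chain on the units. BISW show that the estimator is unbiased when the assignment probabilities are a \emph{stationary} distribution of this chain. We show that admissibility is governed by whether the chain is \emph{reversible}.

We have four sets of results for a single treated unit. First, an estimator with convex weights is dominated by a linear estimator if and only if the product of the weights around some cycle differs from the product in the opposite direction. If the network has a single closed class, allowing nonlinear competitors does not change this answer. Second, for almost all data in which no unit is fitted perfectly, we read off from the pattern of zeros whether the least-squares SC weights are reversible. If at most one unit has a single donor, then one zero weight makes SC inadmissible. Third, we find the best proportional improvement available to any estimator. Under equal assignment probabilities it never exceeds $1-\pi^2/16$, about 38 percent. Fourth, under equal probabilities unbiasedness and admissibility together force convex weights to be symmetric. If the MUSC network is asymmetric, strongly connected and sparse, then MUSC is dominated by another unbiased estimator. The results concern random assignment, and they compare estimators on average over the assignment.

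This article adds to the literature that studies SC methods without an outcome model. BISW compare SC with the difference in means when the treated period is also random and the panel is long. \citet{chen} bounds the regret of SC against the best fixed convex weights, \citet{pw} study design-based variance estimation, and \citet{as} study the geometry of the weights. \citet{di} and \citet{bfr} allow negative weights in order to improve the fit. To our knowledge, no earlier result improves on SC for all potential outcomes or determines when this is possible. We also draw on decision theory. The closest antecedent is \citet{cohen}, who uses the polar decomposition to show that asymmetric linear estimators of a normal mean are inadmissible. We borrow that idea. The additional difficulty here is that no prediction may use the outcome being predicted, which imposes one constraint per unit. Our admissibility proof uses the limiting Bayes method of \citet{blyth} and the symmetry of Gaussian conditional means noted by \citet{besag}. \citet{lamotte} gives general conditions for admissibility among linear estimators. In survey sampling, \citet{gj} initiated the study of admissibility, \citet{scott} shows that it depends on the design only through its support, and \citet{meeden} proves it for linear interpolation, which corresponds to a path network.

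\section{SETUP}

There are $N\ge3$ units and $T\ge2$ periods. One unit is treated, in period $T$, and $U_i\in\{0,1\}$ indicates whether it is unit $i$. The potential outcomes $Y_{it}(0)$ and $Y_{it}(1)$ are fixed, and $Y_{it}$ is the observed outcome. We write $x_i\in\R^{T-1}$ for the pre-treatment outcomes of unit $i$, and $y_i=Y_{iT}(0)$. Appendix \ref{app:multi} considers several treated units. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the sum of the singular values. For a square matrix, $\diag(\cdot)$ is its diagonal part.

\subsection{Estimand and Assumptions}

As in BISW, the estimand is the effect on the treated unit, $\tau=\sum_iU_i(Y_{iT}(1)-Y_{iT}(0))$.

\begin{assumption}\label{ass}{\sc (Random Treated Unit)}
Unit $i$ is the treated unit with known probability $p_i>0$, where $\sum_ip_i=1$.
\end{assumption}

An \emph{estimator} $\hat\tau$ is any measurable function of the assignment and the observed outcomes. It is \emph{linear} if, given the assignment and the pre-treatment data, it is affine in the observed period-$T$ outcomes. We hold the pre-treatment data fixed. One estimator \emph{dominates} another if its MSE, $\E[(\hat\tau-\tau)^2]$, is no larger for all real values of the period-$T$ potential outcomes, and is smaller for some. An estimator is \emph{admissible} if no estimator dominates it.

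\subsection{Estimators}

Let $W$ be an $N\times N$ matrix with zero diagonal and rows that sum to one. It may depend on the pre-treatment data. The \emph{weighting estimator} $W$ is
\[
\hat\tau=\sum_{i=1}^NU_i\Big(Y_{iT}-\sum_{j\ne i}W_{ij}Y_{jT}\Big).
\]
With $M=I-W$, its error when $i$ is treated is $(My)_i$, and its MSE is
\[
R_W(y)=\sum_{i=1}^Np_i(My)_i^2 .
\]
It is unbiased for all outcomes if and only if $p^\top W=p^\top$. We say that the weights are \emph{convex} if $W\ge0$. The \emph{least-squares SC estimator} uses the convex weights that minimize $\sum_i|x_i-\sum_jW_{ij}x_j|^2$. Matching and the difference in means also have convex weights.

The MUSC estimator requires in addition that the columns of $W$ sum to one, and it includes fitted intercepts. The intercepts subtract each unit's pre-treatment mean from its outcome. This only translates $y$, so our results for general convex weights apply to MUSC and to difference in differences.

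\subsection{Reversible Networks}

Call $j$ a \emph{donor} of $i$, and draw an arrow $i\to j$, if $W_{ij}>0$. (BISW draw the arrows the other way.) Two units are \emph{linked} if one is a donor of the other. A \emph{class} is a strongly connected component of this network. A class is \emph{closed} if it contains all donors of its members. There is always at least one closed class.

We call a non-negative matrix with zero diagonal \emph{reversible} if it satisfies Kolmogorov's criterion: for all $m\ge3$ and all distinct $i_1,\dots,i_m$,
\begin{equation}\label{kol}
W_{i_1i_2}W_{i_2i_3}\cdots W_{i_mi_1}=W_{i_2i_1}W_{i_3i_2}\cdots W_{i_1i_m}.
\end{equation}
This places no restriction on arrows between different classes. The following is a version of a classical fact \citep{kelly}. Proofs are in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:rev}
A non-negative matrix $W$ with zero diagonal is reversible if and only if every class $C$ carries a nonzero vector $d$ with $W_{ij}d_j=W_{ji}d_i$ for $i,j\in C$. In that case there are $\mu_i>0$ with $\mu_iW_{ij}=\mu_jW_{ji}$ whenever $i$ and $j$ are in the same class.
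\end{lemma}

\section{PROPERTIES}

After an example in Section \ref{sec:ex}, Section \ref{sec:char} characterizes admissibility, and Section \ref{sec:ls} applies the characterization to least-squares SC. Section \ref{sec:gain} determines the size of the improvement, and Section \ref{sec:unb} turns to unbiased estimators.

\subsection{A Motivating Example}\label{sec:ex}

Take three equally likely units, and match unit 1 to unit 2, unit 2 to unit 3, and unit 3 to unit 1. This estimator is unbiased, and its MSE is $\sum_i(y_i-\bar y)^2$. The difference in means has MSE $\frac34\sum_i(y_i-\bar y)^2$. The ratio does not depend on $y$, because the vector of three errors of the second estimator is that of the first, rotated by 30 degrees and multiplied by $\sqrt3/2$.

The rotation leaves the sum of squared errors unchanged, but it raises the coefficient of $y_i$ in the $i$th error to $2/\sqrt3$. A feasible estimator must have coefficient one there. Restoring feasibility therefore shrinks all the errors.

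\subsection{Admissibility and Reversibility}\label{sec:char}

Our main result says that a gain of this kind is available whenever the network is not reversible, and it gives a converse.

\begin{prop}\label{prop:main}
Suppose Assumption \ref{ass} holds and the weights $W$ are convex.
\begin{enumerate}
\item[(i)] If $W$ is not reversible, then it is dominated by a weighting estimator, whose MSE is strictly smaller for all $y$ outside a proper linear subspace.
\item[(ii)] If $W$ is reversible, then no linear estimator dominates it.
\item[(iii)] If $W$ is reversible and has exactly one closed class, then no estimator dominates it.
\end{enumerate}
\end{prop}

The criterion can be checked before the experiment is run. It fails, for instance, as soon as a directed cycle contains an arrow $i\to j$ with $W_{ji}=0$. It holds for the difference in means. It also holds for matching to the single nearest neighbor when distances are distinct, since all cycles then have length two.

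The idea behind (ii) and (iii) is that, within a class, reversible weights are the conditional means of one Gaussian distribution, which may be improper. A Gaussian prior shows only that a competitor agrees with $W$ almost everywhere. That would leave out, for example, all populations with integer outcomes, so we use Gaussian priors on fine lattices. Classes that are not closed need a further argument, which uses the sign of the weights.

\subsection{The Least-Squares SC Estimator}\label{sec:ls}

The rows of the least-squares SC matrix are all fitted to the same data, so one might hope that they satisfy (\ref{kol}) automatically. They do so only in special cases. Let $F_i$ consist of unit $i$ and its donors. Call a class a \emph{two-way tree} if every arrow within it is reciprocated and its links form a tree. A class with one unit counts as a two-way tree.

\begin{prop}\label{prop:ls}
Suppose Assumption \ref{ass} holds. For Lebesgue-almost every $(x_1,\dots,x_N)$ such that no $x_i$ lies in the convex hull of the others, the least-squares SC weights $W$ are unique and have the following properties.
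\begin{enumerate}
\item[(i)] $W$ is reversible if and only if each class either is a two-way tree or consists of units with the same set $F_i$.
\item[(ii)] If the network is strongly connected, then the SC estimator is admissible if and only if the network is a two-way tree or all off-diagonal weights are positive.
\item[(iii)] Whether or not the network is connected, if some off-diagonal weight is zero and at most one unit has a single donor, then the SC estimator is inadmissible.
\end{enumerate}
\end{prop}

The convex hull condition says that no unit is fitted perfectly. It holds for almost all data when $T\ge N$, but the proposition also covers shorter panels. Sparsity of the weights is usually counted among the attractions of SC \citep{abadie}. Under the conditions of part (iii), any amount of sparsity makes the estimator inadmissible.

When the SC weights are unique, a weighting estimator that dominates them must have a negative weight. To see this, apply the domination to the outcomes of each pre-treatment period and sum. The competitor then fits the past at least as well as SC, on average over the assignment, which no other convex weights do.

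\subsection{The Size of the Improvement}\label{sec:gain}

Let $P$ be the diagonal matrix with entries $p_i$, and let $B=P^{1/2}MP^{-1/2}$. With equal probabilities, $B=M$. For a vector $d$, write $D$ for the diagonal matrix with entries $d_i$, and define
\begin{equation}\label{cdef}
c(B)=\max_{d\ge0,\ d\ne0}\ \frac{\sum_id_i}{\|BD\|_*}.
\end{equation}
Since $\|BD\|_*\ge\tr(BD)=\sum_id_i$, we have $0<c(B)\le1$. For $\kappa>c(B)$, let $d$ solve the convex problem
\begin{equation}\label{prog}
\min_{d>0}\ \Big\{\|BD\|_*-\frac1\kappa\sum_id_i-\sum_i\log d_i\Big\}.
\end{equation}
Let $Q$ be the Moore--Penrose inverse of $(BD^2B^\top)^{1/2}$, and define the \emph{rotated weights} by
\begin{equation}\label{rot}
\Omega=B^\top QB,\qquad W^\kappa_{ij}=-\sqrt{p_j/p_i}\;\frac{\Omega_{ij}}{\Omega_{ii}}\quad(j\ne i).
\end{equation}
They depend only on $W$, $p$ and $\kappa$.

\begin{prop}\label{prop:gain}
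Suppose Assumption \ref{ass} holds and the weights $W$ are convex.
\begin{enumerate}
\item[(i)] Let $\kappa\ge0$. An estimator with MSE at most $\kappa^2R_W(y)$ for all potential outcomes exists if and only if $\kappa\ge c(B)$. It can then be taken to be a weighting estimator.
\item[(ii)] If the network is strongly connected and not reversible, then $c(B)<1$. For every $\kappa\in(c(B),1)$, the weighting estimator $W^\kappa$ is admissible and satisfies $R_{W^\kappa}(y)\le\kappa^2R_W(y)$ for all $y$.
\end{enumerate}
\end{prop}

Thus nonlinear estimators cannot guarantee a larger proportional gain than linear ones. The gain in (ii) also tolerates some error in the assignment probabilities. If the true probabilities are $p'_i$, then $W^\kappa$ still dominates $W$ as long as $\max_i(p_i'/p_i)<\kappa^{-2}\min_i(p_i'/p_i)$.

There is a universal limit to the gain.

\begin{prop}\label{prop:pi}
Suppose Assumption \ref{ass} holds with $p_i=1/N$. Then $c(M)^2\ge\pi^2/16$ for every $N$ and all convex weights. For the directed cycle, in which unit $i$ is matched to unit $i+1$ modulo $N$,
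\[
c(M)^2=\Big(\frac N2\tan\frac{\pi}{2N}\Big)^2\longrightarrow\frac{\pi^2}{16}\qquad\text{as }N\to\infty.
\]
\end{prop}

The constant is sharp over all convex weights. We do not claim that least-squares SC weights can approach it.

\subsection{Unbiased Estimators}\label{sec:unb}

The rotated estimator may be biased even when $W$ is not. The next result describes what happens if one insists on unbiasedness.

\begin{prop}\label{prop:unb}
Suppose Assumption \ref{ass} holds and the weights $W$ are convex and unbiased.
\begin{enumerate}
\item[(i)] $W$ is admissible among linear estimators if and only if $p_iW_{ij}=p_jW_{ji}$ for all $i,j$. For a strongly connected network this is also equivalent to admissibility among all estimators.
\item[(ii)] Suppose that $p_i=1/N$, that $W$ is not symmetric, that the network is strongly connected, and that every unit is linked to fewer than $N/2$ others. Then there are $\kappa<1$ and an unbiased weighting estimator whose MSE is at most $\kappa^2R_W(y)$ for all $y$.
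\end{enumerate}
\end{prop}

Part (i) suggests a simple change to MUSC for researchers who want convex weights: replace the constraint on the column sums by $W=W^\top$. The fitting problem remains a convex quadratic program, and equal weights remain feasible. Under equal probabilities the resulting estimator is unbiased and admissible among linear estimators, and among all estimators if its network is connected. It need not dominate MUSC.

\section{AN ILLUSTRATION}

We verify the claim about Table \ref{tab}. The point of the convex hull of the other units that is closest to $x_1=(1,3)$ is $x_2$. For $x_2=(1,0)$ it is $(.1,.3)=.55x_1+.45x_3$. The other two rows follow by symmetry. The cycle $1\to2\to3\to4\to1$ has product $.45^2$ and its reverse has product zero, so SC is inadmissible by Proposition \ref{prop:main}.

To compare the two estimators, pass to the sums $(y_1+y_3,\,y_2+y_4)$ and the differences $(y_1-y_3,\,y_2-y_4)$, and do the same for the errors. Each MSE splits into a part for the sums and a part for the differences. The matrices of SC and of its competitor become
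\[
M^{\rm s}=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\tilde M^{\rm s}=\begin{pmatrix}1.12&-1.12\\-.78&.78\end{pmatrix},
\]
\[
M^{\rm d}=\begin{pmatrix}1&-1\\-.1&1\end{pmatrix},\qquad
\tilde M^{\rm d}=\begin{pmatrix}.88&-.60\\-.40&1.22\end{pmatrix}
=\frac1{.9}\begin{pmatrix}.82&.28\\-.278&.82\end{pmatrix}M^{\rm d}.
\]
The first part is multiplied by $(1.12^2+.78^2)/2=.9314$. The matrix in front of $M^{\rm d}$, including the factor $1/.9$, has squared singular values between $.924$ and $.929$. The ratio of the MSEs therefore lies between $.92$ and $.94$ for every non-constant $y$.

\section{CONCLUSION}

SC weights are fitted one unit at a time, but their precision under random assignment depends on how the rows fit together. Stationarity of the assignment probabilities gives unbiasedness, and reversibility gives admissibility among linear estimators. Sparse least-squares weights are irreversible apart from the cases listed in Proposition \ref{prop:ls} and the perfect fits it excludes. They can then be improved without any assumption on the outcomes.

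We leave two questions open. We do not know whether a reversible network with several closed classes can be dominated by a nonlinear estimator. For several treated units, Appendix \ref{app:multi} gives a sufficient condition for inadmissibility, but no characterization.

\appendix

\section{ADDITIONAL RESULTS}

\subsection{Rotating the Errors}

\begin{lemma}\label{lem:rot}
Let $B$ be any square matrix with unit diagonal, and let $\kappa>c(B)$. Then (\ref{prog}) has a solution. The matrix $\Omega=B^\top QB$ is positive semidefinite, has positive diagonal, and has the same kernel as $B$. The matrix $A=\diag(\Omega)^{-1}B^\top Q$ satisfies $\|A\|<\kappa$, and $AB=\diag(\Omega)^{-1}\Omega$ has unit diagonal.
\end{lemma}

\begin{proof}
By (\ref{cdef}), the objective is at least $\sum_i\{(1/c(B)-1/\kappa)d_i-\log d_i\}$. It therefore has a minimizer in the open positive orthant.

For $d>0$, the matrix $BD^2B^\top$ is positive definite on the range of $B$ and zero on its orthogonal complement. The same is true of $Q$, so $\Omega$ is positive semidefinite with $\ker\Omega=\ker B$. It also follows that $\|BD\|_*=\tr\{(BD^2B^\top)^{1/2}\}$ is differentiable, with $i$th partial derivative $d_i\Omega_{ii}$. The first-order conditions give
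\[
d_i\Omega_{ii}=1/\kappa+1/d_i>1/\kappa .
\]
Let $O=DB^\top Q$. Then $O^\top O=QBD^2B^\top Q$ is an orthogonal projection, so $\|O\|\le1$. Since $A=(D\diag(\Omega))^{-1}O$, we obtain $\|A\|<\kappa$.
\end{proof}

\subsection{Gaussian Conditional Means}

\begin{lemma}\label{lem:gauss}
Let $\Omega$ be an $n\times n$ positive semidefinite matrix with positive diagonal, and let $r(y)=\diag(\Omega)^{-1}\Omega y$. Let $p_i>0$ and $K\ge0$. Suppose that $g_i:\R^n\to\R$ does not depend on $y_i$, and that
\begin{equation}\label{slack}
\sum_ip_i\{r_i(y)-g_i(y)\}^2\le\sum_ip_ir_i(y)^2+K\qquad\text{for all }y\in\R^n .
\end{equation}
Then $g$ is identically zero in each of the following cases:
\begin{enumerate}
\item[(a)] $K=0$ and $\dim\ker\Omega\le1$;
\item[(b)] $\diag(\Omega)^{-1}\Omega=I-V$, where $V\ge0$ has row sums at most one and spectral radius less than one.
\end{enumerate}
\end{lemma}

\begin{proof}
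We write $\lesssim$ for inequalities up to constants that depend only on $\Omega$ and $p$.

\emph{Step 1: a prior on a lattice.} Let $\varepsilon\in[0,1]$ be such that $\Lambda=\Omega+\varepsilon I$ is positive definite. Fix $y^0$ with $|y^0|\le1$. In Steps 1 and 2, $y$ is random on $y^0+h\mathbb Z^n$, with probabilities proportional to $\exp(-y^\top\Lambda y/2)$. By Poisson summation, for every $a\in\R^n$,
\[
h^n\sum_{y\in y^0+h\mathbb Z^n}e^{-(y-a)^\top\Lambda(y-a)/2}=\frac{(2\pi)^{n/2}}{\sqrt{\det\Lambda}}\,\theta(a),
\]
where
\[
\theta(a)=\sum_{k\in\mathbb Z^n}e^{-2\pi^2k^\top\Lambda^{-1}k/h^2}\cos\frac{2\pi k^\top(y^0-a)}h .
\]
We have $k^\top\Lambda^{-1}k\ge|k|^2/(\|\Omega\|+1)$. Hence there is $h_0>0$, depending only on $\Omega$, such that $1/2\le\theta\le3/2$ and $|\nabla\theta|\lesssim e^{-1/h}$ for all $h\le h_0$. We may choose $h_0$ so that this also holds in dimension one, with $\Lambda_{ii}$ in place of $\Lambda$.

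There are three consequences. First, the probability of $y^0$ is $\gtrsim h^n\sqrt{\det\Lambda}$. Second, completing the square gives $\E e^{u^\top y}\le3e^{u^\top\Lambda^{-1}u/2}$. Taking $u=\pm\sqrt\varepsilon\,e_i$, where $e_i$ is the $i$th unit vector, yields $\varepsilon\,\E y_i^2\lesssim1$. Third, given $y_{-i}$, the coordinate $y_i$ has a one-dimensional distribution of the same form, with precision $\Lambda_{ii}$ and a center $a$ such that $(\Lambda y)_i=\Lambda_{ii}(y_i-a)$. Differentiating the one-dimensional identity in $a$ gives
\[
\big|\E[(\Lambda y)_i\mid y_{-i}]\big|=|\theta'(a)/\theta(a)|\lesssim e^{-1/h}.
\]
Let $b_i=\E[r_i\mid y_{-i}]$. Because $\Omega_{ii}r_i=(\Lambda y)_i-\varepsilon y_i$, the last two facts give $\E b_i^2\lesssim e^{-2/h}+\varepsilon$.

\emph{Step 2: a pointwise bound.} By (\ref{slack}), $g$ grows at most linearly, so it is square integrable. Since $g_i$ is a function of $y_{-i}$,
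\[
\sum_ip_i\E g_i^2\le2\sum_ip_i\E[g_ib_i]+K\le\frac12\sum_ip_i\E g_i^2+2\sum_ip_i\E b_i^2+K .
\]
Thus $\E|g|^2\lesssim e^{-2/h}+\varepsilon+K$, and dividing by the probability of $y^0$ bounds $|g(y^0)|^2$. For $s>0$, the function $g(s\,\cdot)/s$ satisfies (\ref{slack}) with $K/s^2$ in place of $K$. Therefore
\begin{equation}\label{point}
\sup_{|y|\le s}|g(y)|^2\lesssim\frac{s^2e^{-2/h}+s^2\varepsilon+K}{h^n\sqrt{\det(\Omega+\varepsilon I)}} .
\end{equation}
In case (a), $\det(\Omega+\varepsilon I)\gtrsim\varepsilon$. Take $\varepsilon=h^{2n+2}$ and let $h\to0$. The right side tends to zero, which proves (a).

\emph{Step 3: case (b).} Here $\Omega$ is nonsingular. Taking $\varepsilon=0$ and $h=1/\log s$ in (\ref{point}) shows that $G_i(s)=p_i\sup_{|y|\le s}|g_i(y)|$ grows at most like a power of $\log s$.

Let $|y|\le s$ and $\lambda>0$. Choose $\sigma\in\{-1,1\}$ with $\sigma g_i(y)=|g_i(y)|$, and set $y'=y-\sigma\lambda se_i$. Then $g_i(y')=g_i(y)$ and $r(y')=r(y)-\sigma\lambda s(e_i-Ve_i)$, and $|r_j(y)|\le2s$ for all $j$. Inequality (\ref{slack}) implies $-2\sum_jp_jg_j(y')r_j(y')\le K$. Substituting, dividing by $2\lambda s$, and taking the supremum over $y$ gives
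\[
G_i(s)\le\sum_j\Big(V_{ji}+\frac2\lambda\Big)G_j\big((1+\lambda)s\big)+\frac K{2\lambda s}.
\]
Let $\xi=\sum_{m\ge0}V^m\one$, so that $\xi\ge\one$ and $V\xi=\xi-\one$. Put $\lambda=4\sum_i\xi_i$ and $\Gamma=\sum_i\xi_iG_i$. Multiplying by $\xi_i$ and summing,
\[
\Gamma(s)\le\rho\,\Gamma\big((1+\lambda)s\big)+\frac K{8s},\qquad\rho=\max_j\Big(1-\frac1{2\xi_j}\Big)<1 .
\]
Iterate this $m$ times. The term $\rho^m\Gamma((1+\lambda)^ms)$ tends to zero, because its second factor grows at most polynomially in $m$. Hence $\Gamma(s)\le K/\{8s(1-\rho)\}$ for all $s>0$. As $\Gamma$ is non-negative and non-decreasing, it is zero.
\end{proof}

\section{PROOFS}\label{app:proofs}

Once the treated potential outcomes are fixed, the error of an arbitrary estimator when unit $i$ is treated has the form $y_i-f_i(y_{-i})$. The function $f_i$ is affine if the estimator is linear. We use this representation throughout.

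\begin{proof}[Proof of Lemma \ref{lem:rev}]
Suppose $W$ is reversible. Every arrow within a class lies on a directed cycle, so it is reciprocated. Define $\mu>0$ on the class by imposing $\mu_iW_{ij}=\mu_jW_{ji}$ along a spanning tree. Every other link closes a cycle with the tree, and (\ref{kol}) gives the same equation for that link. Take $d_i=1/\mu_i$.

Conversely, given $d$ on a class, we may assume that some $d_j>0$. If $i\to j$ within the class, then $W_{ji}d_i=W_{ij}d_j>0$, so $d_i>0$. By strong connectivity $d>0$, and $\mu_i=1/d_i$ satisfies $\mu_iW_{ij}=\mu_jW_{ji}$. If either side of (\ref{kol}) is nonzero, the cycle lies in one class, and multiplying these equations around it gives (\ref{kol}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
\emph{Part (i).} Let $C$ be a class that carries no vector as in Lemma \ref{lem:rev}. Suppose that $c(B_{CC})=1$. Then $\|B_{CC}D\|_*=\tr(B_{CC}D)$ for some nonzero $d\ge0$. A real matrix whose trace equals the sum of its singular values is symmetric, as its singular value decomposition shows. Symmetry of $B_{CC}D$ reads $W_{ij}d_j/p_j=W_{ji}d_i/p_i$, which contradicts the choice of $C$. So $c(B_{CC})<1$.

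Lemma \ref{lem:rot} now gives $A$ with $\|A\|<1$ such that $AB_{CC}$ has unit diagonal. Replace the rows $M_{C\cdot}$ of $M$ by $P_{CC}^{-1/2}AP_{CC}^{1/2}M_{C\cdot}$. The new matrix has unit diagonal and zero row sums, so it defines a weighting estimator. With $z=P_{CC}^{1/2}(My)_C$, the contribution of $C$ to the MSE changes from $|z|^2$ to $|Az|^2$, and nothing else changes. This is a strict improvement unless $(My)_C=0$.

\emph{Parts (ii) and (iii).} Suppose the MSE of a competitor is never larger than that of $W$. Fix the treated potential outcomes, put $r=My$, and write the competitor's errors as $r_i-g_i$. Then $g_i$ does not depend on $y_i$, and
\begin{equation}\label{dom}
\sum_ip_i(r_i-g_i)^2\le\sum_ip_ir_i^2\qquad\text{for all }y.
\end{equation}
It suffices to show that $g=0$.

We first remove the classes that are not closed. If there is one, then there is one, say $C$, whose members are donors of no unit outside $C$. This is because the arrows between classes form an acyclic graph. Let $C'$ be the complement of $C$. Then
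\[
r_C=(I-W_{CC})y_C-W_{CC'}y_{C'},\qquad r_{C'}=(I-W_{C'C'})y_{C'} .
\]
The network of $W_{CC}$ is strongly connected, its row sums are at most one, and one of them is smaller. Its spectral radius is therefore less than one. With $\mu$ from Lemma \ref{lem:rev}, the matrix $\Omega$ with entries $\mu_iM_{ij}$, $i,j\in C$, is symmetric and diagonally dominant, and hence positive semidefinite.

Fix $y_{C'}$, and translate $y_C$ by $(I-W_{CC})^{-1}W_{CC'}y_{C'}$. Dropping the terms for $C'$ on the left of (\ref{dom}) gives (\ref{slack}) on $C$, with $K=\sum_{i\in C'}p_ir_i^2$. By Lemma \ref{lem:gauss}(b), $g_i=0$ for $i\in C$, and this holds for every $y_{C'}$. For every fixed $y_C$, the remaining functions then satisfy (\ref{dom}) for the convex reversible weights $W_{C'C'}$, which have the same closed classes as $W$. Repeating the argument, we may assume that all classes are closed.

Now $\Omega=(\mu_iM_{ij})_{i,j}$ is the Laplacian of a weighted undirected graph, and $r=\diag(\Omega)^{-1}\Omega y$. If there is one class, the kernel of $\Omega$ has dimension one, and Lemma \ref{lem:gauss}(a) proves (iii).

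For (ii), $g$ is affine. By (\ref{dom}) it vanishes on $\ker\Omega$. Thus $g=Ly$, where $L$ has zero diagonal and $L\Omega^+\Omega=L$, with $\Omega^+$ the Moore--Penrose inverse. If $y$ is normal with mean zero and covariance $\Omega^+$, then $\E[g_ir_i]=(L\Omega^+\Omega)_{ii}/\Omega_{ii}=0$. Averaging (\ref{dom}) gives $\E|Ly|^2=0$. So $L$ also vanishes on the range of $\Omega$, and $L=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ls}]
Let $n=T-1$. For a nonempty set $S$ of units with affinely independent $x$'s, let $x_i^S$ be the residual from projecting $x_i$ on their affine hull. Let $v(S)$ be the Gram determinant of the differences between these points and one of them, with $v(S)=1$ for a singleton. Then $v(S\cup\{j\})=v(S)|x_j^S|^2$. For distinct $i,j\notin S$ and $1\le|S|\le n-1$, define
\[
q(ij\,|\,S)=v(S)\,\langle x_i^S,x_j^S\rangle .
\]
This is a bordered Gram determinant, so it is a polynomial in the data. It is not the zero polynomial, as one sees by taking $x_i=x_j$. Call the data \emph{generic} if all these polynomials are nonzero and any $n+1$ or fewer of the points are affinely independent. Almost all data are generic.

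\emph{Step 1: the weights.} Take generic data with no perfect fit. Let $\hat x_i$ be the projection of $x_i$ on the convex hull of the other points, and let $u_i=x_i-\hat x_i\ne0$. Then
\begin{equation}\label{kkt}
\langle u_i,x_l-\hat x_i\rangle\le0\quad\text{for }l\ne i,\quad\text{with equality if $l$ is a donor of $i$.}
\end{equation}
All possible donors of $i$ thus lie in one hyperplane. It contains at most $n$ data points, and they are affinely independent. So the weights are unique and $|F_i|\le n+1$.

Suppose $j$ is one of at least two donors of $i$, and let $S=F_i\setminus\{i,j\}$. The vector $u_i$ is orthogonal to all differences of donors. Hence $x_i^S=W_{ij}x_j^S+u_i$ with $u_i\perp x_j^S$, and
\begin{equation}\label{wq}
W_{ij}=\frac{q(ij\,|\,F_i\setminus\{i,j\})}{v(F_i\setminus\{i\})}.
\end{equation}
Consider a cycle of $m\ge3$ units whose arrows are present in both directions, and label its units $1,\dots,m$ modulo $m$. By (\ref{wq}), criterion (\ref{kol}) for this cycle is
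\begin{equation}\label{poly}
\prod_{l=1}^mq\big(l,l+1\,\big|\,F_l\setminus\{l,l+1\}\big)=\prod_{l=1}^mq\big(l,l+1\,\big|\,F_{l+1}\setminus\{l,l+1\}\big).
\end{equation}

\emph{Step 2: equation (\ref{poly}) is not an identity unless all $F_l$ coincide.} Regard the $F_l$ as fixed sets of size at most $n+1$ that contain $l-1$, $l$ and $l+1$. If they do not all coincide, we may assume $F_1\ne F_2$. Let $S=F_2\setminus\{1,2\}$. The factor $q(12\,|\,S)$ appears on the right of (\ref{poly}), and no factor on the left has the same pair and the same set.

Start from generic data and let $x_1$ vary. Then $q(12\,|\,S)$ vanishes on a hyperplane $H$ with normal $x_2^S$. By genericity, the points $x_k$, $k\ne1$, that lie on $H$ are exactly those with $k\in S$. We check that no other polynomial $q(kl\,|\,S')$ vanishes identically on $H$.
\begin{itemize}
\item If $1\notin\{k,l\}\cup S'$, it is a nonzero constant.
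\item If $1\in\{k,l\}$, say $k=1$, its zero set is a hyperplane with normal $x_l^{S'}$ that contains exactly the points in $S'$. If this hyperplane is $H$, then $S'=S$ and $x_l^S$ is parallel to $x_2^S$. Since $|S|+2\le n+1$, affine independence forces $l=2$.
\item If $S'=\{1\}$, it equals $\langle x_k-x_1,x_l-x_1\rangle$, which has a bounded zero set. But $H$ is unbounded, because $n\ge|F_2|-1\ge2$.
\item Otherwise $S'=S''\cup\{1\}$ with $S''$ nonempty. With $z=x_1^{S''}$, $a=x_k^{S''}$ and $b=x_l^{S''}$, the polynomial equals
\[
v(S'')\big\{|z|^2\langle a,b\rangle-\langle a,z\rangle\langle b,z\rangle\big\}.
\]
Here $z$ ranges over a space of dimension $n-|S''|+1\ge3$. The quadratic form in braces has eigenvalues $\langle a,b\rangle$ and $(\langle a,b\rangle\pm|a||b|)/2$. They are nonzero by genericity, so its rank is at least three. A quadratic polynomial that vanishes on a hyperplane is a product of two affine functions, so its quadratic part has rank at most two.
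\end{itemize}
The left side of (\ref{poly}) is therefore nonzero somewhere on $H$, where the right side is zero. So (\ref{poly}) holds only on a null set. There are finitely many choices of cycles and sets, and we discard all the corresponding null sets.

\emph{Step 3: parts (i) and (ii).} Suppose $W$ is reversible, so that all arrows within classes are reciprocated. If a class $C$ is not a tree, it contains a cycle of length at least three. By Step 2 the units on that cycle share one set $F$. Any other member of $F\cap C$ forms a triangle with two adjacent units of the cycle, so its set is also $F$. Thus $F\cap C$ contains every unit of $C$ that is a donor of one of its members. Since $C$ is strongly connected, $F\cap C=C$, and $F_i=F$ for all $i\in C$.

Conversely, a two-way tree has no cycle of length three or more, and (\ref{poly}) holds trivially in a class with a common set $F$. This proves (i). Part (ii) follows from (i) and Proposition \ref{prop:main}.

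\emph{Step 4: part (iii).} Suppose $W$ is reversible and at most one unit has a single donor. Let $C$ be a closed class. It has at least two units. It is not a two-way tree, since its leaves would give two units with a single donor. By (i), $F_i=C$ for all $i\in C$.

With $\mu$ from Lemma \ref{lem:rev}, we have $\sum_{i\in C}\mu_iu_i=\sum_{i,j\in C}\mu_iW_{ij}(x_i-x_j)=0$. Suppose there is a unit $l\notin C$, and fix $j\in C$. By (\ref{kkt}), $\langle u_i,x_l-x_j\rangle\le0$ for $i\in C\setminus\{j\}$, and $\langle u_j,x_l-x_j\rangle\le-|u_j|^2<0$. Summing with weights $\mu_i$ gives a contradiction. So $C$ contains all units, and all off-diagonal weights are positive. Under the conditions of (iii), $W$ is therefore not reversible, and Proposition \ref{prop:main}(i) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gain}]
For $\kappa>c(B)$, take $A$ from Lemma \ref{lem:rot}. Then $I-W^\kappa=P^{-1/2}AP^{1/2}M$ has unit diagonal and zero row sums, and
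\[
R_{W^\kappa}(y)=|AP^{1/2}My|^2\le\kappa^2R_W(y).
\]
A limit point of the matrices $A$ as $\kappa\downarrow c(B)$ gives the same bound at $\kappa=c(B)$.

Conversely, suppose some estimator has MSE at most $\kappa^2R_W$. In the variables $z=P^{1/2}y$, there are measurable functions $f_i$ with $\sum_i\{z_i-f_i(z_{-i})\}^2\le\kappa^2|Bz|^2$ for all $z$. For $d>0$ and $\varepsilon>0$, let $H=(DB^\top BD+\varepsilon I)^{1/2}$. Let $z$ be normal with mean zero and covariance $DH^{-1}D$. The conditional variance of $z_i$ given $z_{-i}$ is $d_i^2/H_{ii}$. Taking expectations,
\[
\sum_i\frac{d_i^2}{H_{ii}}\le\kappa^2\tr\{(H^2-\varepsilon I)H^{-1}\}\le\kappa^2\tr H .
\]
By the Cauchy--Schwarz inequality, $(\sum_id_i)^2\le\kappa^2(\tr H)^2$. As $\varepsilon\to0$, $\tr H\to\|BD\|_*$. Maximizing over $d$ gives $c(B)\le\kappa$, which proves (i).

In (ii), $c(B)<1$ was shown in the proof of Proposition \ref{prop:main}(i). Let $\Omega'=P^{1/2}\Omega P^{1/2}$, so that $I-W^\kappa=\diag(\Omega')^{-1}\Omega'$. The kernel of $\Omega'$ is that of $M$, which consists of the constant vectors because the network is strongly connected. Lemma \ref{lem:gauss}(a) shows that $W^\kappa$ is admissible.
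\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pi}]
Taking $d=\one$ in (\ref{cdef}), the bound follows from $\|I-W\|_*\le4N/\pi$. This is close to an extremal property of cycles among unicyclic graphs \citep{si}. We give a direct proof.

Since $\|\cdot\|_*$ is convex, we may assume that every unit $i$ has a single donor $f(i)$. Then $L=M^\top M=\sum_i(e_i-e_{f(i)})(e_i-e_{f(i)})^\top$. Each connected component of the network is a cycle of length at least two with trees attached. For $t>0$ define the concave function
\[
\psi(t)=\frac1{2\pi}\int_0^{2\pi}\log\big(t+|1-e^{\mathrm i\omega}|^2\big)\,d\omega .
\]
Let $a>1$ solve $a+1/a=t+2$. Then $t+|1-e^{\mathrm i\omega}|^2=a|1-e^{\mathrm i\omega}/a|^2$. So $\psi(t)=\log a$, and $\beta=\psi'(t)=1/(a-1/a)$. We claim that
\begin{equation}\label{det}
\log\det(tI+L)\le N\psi(t).
\end{equation}

Apply Gaussian elimination to the units off the cycles, from the leaves inward. The pivot of unit $i$ is $s_i=1+t+h_i$, where $h_i\ge0$ is the sum of $1-1/s_j$ over the units $j$ off the cycles with $f(j)=i$. Define $h_i$ in the same way for units on a cycle. For all $s>0$,
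\[
\log s\le\log a+\beta(s+1/s-a-1/a),
\]
because the left side is concave, the right side is convex, and they are tangent at $s=a$. Therefore
\begin{equation}\label{tree}
\log s_i\le\psi(t)+\beta\{h_i-(1-1/s_i)\}.
\end{equation}

After the elimination, a cycle of length $m$ carries the matrix $tI+L_m$ with $h_i$ added to its $i$th diagonal entry. Here $L_m$ is the circulant with eigenvalues $|1-e^{2\pi\mathrm ij/m}|^2$. By concavity of $\log\det$ and cyclic symmetry, the determinant does not decrease if each $h_i$ is replaced by the cycle average $\bar h$. Let $a'>1$ solve $a'+1/a'=t+\bar h+2$. The log determinant for the cycle is then at most
\begin{equation}\label{cyc}
m\log a'+2\log\big(1-(a')^{-m}\big)\le m\psi(t+\bar h)\le m\psi(t)+\beta m\bar h .
\end{equation}
Add (\ref{tree}) over the units off the cycles and (\ref{cyc}) over the cycles. The terms in $\beta$ cancel, since each $1-1/s_j$ enters exactly one $h_i$. This proves (\ref{det}).

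Now use $\sqrt\lambda=\pi^{-1}\int_0^\infty\log(1+\lambda/u^2)\,du$ for $\lambda\ge0$. By (\ref{det}) and Tonelli's theorem,
\[
\|M\|_*\le\frac N\pi\int_0^\infty\{\psi(u^2)-\log u^2\}\,du=\frac N{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\omega}|\,d\omega=\frac{4N}\pi .
\]

For the directed cycle, $\|MD\|_*$ is convex in $d$ and invariant under cyclic shifts. So $d=\one$ attains the maximum in (\ref{cdef}). Finally, $\|M\|_*=\sum_{j=0}^{N-1}2\sin(\pi j/N)=2\cot(\pi/(2N))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unb}]
The chain $W$ has the positive stationary distribution $p$, so all its classes are closed. If $W$ is reversible, the vector $\mu$ of Lemma \ref{lem:rev} is stationary on each class, and hence proportional to $p$ there. Reversibility is thus equivalent to $p_iW_{ij}=p_jW_{ji}$ for all $i,j$, and (i) follows from Proposition \ref{prop:main}.

In (ii), $W$ is not reversible. The graph of unlinked pairs has minimum degree at least $(N-1)/2$, so it is connected. Apply Proposition \ref{prop:multi} below with $k=1$ and $C=\{1,\dots,N\}$.
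\end{proof}

\section{GENERALIZATIONS AND EXTENSIONS}\label{app:multi}

Suppose now that a set $S$ of $k$ units is treated, chosen uniformly among all sets of that size, and that $\tau$ is the average effect on $S$. Consider an estimator
\[
\hat\tau=\frac1k\Big(\sum_{l\in S}Y_{lT}-\sum_{j\notin S}w_j(S)Y_{jT}\Big),\qquad w_j(S)\ge0,\quad\sum_{j\notin S}w_j(S)=k .
\]
This covers one synthetic control for the treated average as well as separate ones for each treated unit. Fix a set $S_0$ of $k-1$ units and a set $C$ of $n\ge3$ other units. Define a network on $C$ by $V_{ij}=w_j(S_0\cup\{i\})$ for $i\ne j$, and $V_{ii}=0$.

\begin{prop}\label{prop:multi}
Suppose that $V$ is strongly connected and not reversible, and that the graph of unlinked pairs in $C$ is connected. Then $\hat\tau$ is dominated by an estimator of the same form, with possibly negative weights, that has the same bias for all potential outcomes. The two estimators differ only on the assignments $S_0\cup\{i\}$, $i\in C$. Conditional on these assignments, the new error has the same mean and at most $\kappa^2$ times the variance, where $\kappa<1$ does not depend on the outcomes.
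\end{prop}

\begin{proof}
Let $r_i$ be $k$ times the error under the assignment $S_0\cup\{i\}$. It is a linear function of $y$ whose coefficients sum to zero. The coefficients equal one on $S_0$, and on $C$ they form row $i$ of $G=I-V$. Suppose that $A\one=\one$ and that $AG$ has unit diagonal. Then $(Ar)_i$ has coefficient one on every unit of $S_0\cup\{i\}$, and its coefficients sum to zero. So it is $k$ times the error of an estimator of the stated form.

Let $J=I-\one\one^\top/n$, and let $\mathcal K$ be the space of skew-symmetric matrices $K$ with $K\one=0$. We claim that $K\mapsto\diag(KG)$ maps $\mathcal K$ onto the diagonal matrices. If not, there is $d\ne0$ with $\tr(KGD)=0$ for all $K\in\mathcal K$. Put $E=GD-DG^\top$ and take $K=JEJ$. This gives $JEJ=0$, and so, with $u=E\one/n$,
\[
V_{ji}d_i-V_{ij}d_j=E_{ij}=u_i-u_j .
\]
The left side is zero for unlinked pairs. Their graph is connected, so $u$ is constant and $E=0$. By Lemma \ref{lem:rev}, $V$ is then reversible, which is a contradiction.

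We can therefore choose $K\in\mathcal K$ with $\diag(KG)=\diag(JG)$. Let $\delta=1/(1+\|K\|^2)$ and $A=I+\delta(K-J)$. Then $AG$ has unit diagonal, and $A\one=A^\top\one=\one$. For $z\perp\one$, skew-symmetry gives
\[
|Az|^2=(1-\delta)^2|z|^2+\delta^2|Kz|^2\le\frac{\|K\|^2}{1+\|K\|^2}\,|z|^2 .
\]
Replacing $r$ by $Ar$ thus preserves the mean of the $n$ errors, and multiplies their variance by at most $\kappa^2=\|K\|^2/(1+\|K\|^2)$. That variance is positive when $y=e_j$ with $j\in C$, so the domination is strict for some outcomes.
\end{proof}

\end{document}
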